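# Optimal rates for high-dimensional Gaussian graphical models with network cohesion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations linked by a network rarely share a common mean. Li, Qian, Levina and Zhu (2020) proposed a Gaussian graphical model in which the means vary cohesively over the network, and bounded the error of a two-stage estimator of the precision matrix. We determine the minimax rate in their model, up to constants, for every network and every cohesion rate. The result covers entrywise error and graph recovery, as well as Frobenius and spectral error for graphs of bounded degree. The rate depends on the network only through its degree sequence. It is attained in polynomial time, without an irrepresentability condition and without knowledge of the cohesion rate. For graphs of growing degree we find the Frobenius rate up to logarithmic factors, and show that it can be polynomially faster than the entrywise rate suggests.

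## 1. Introduction

Many multivariate data sets come with a network on the sampled units, and linked units tend to have similar traits. A method that treats the units as identically distributed confuses variation in their means with dependence between the variables. This matters for Gaussian graphical models, where conditional independence is read from the zeros of the precision matrix. With $n$ i.i.d. observations of $p$ variables, the entries of this matrix can be estimated at rate $\sqrt{\log p/n}$ (Ravikumar et al., 2011; Cai et al., 2011). It is natural to ask how much accuracy is lost when each unit has its own mean.

Li et al. (2020) assumed that the means are cohesive over the network at a rate $\delta>0$. Their GNC-lasso smooths the data and applies the graphical lasso to the residuals. Their main theorem gives error bounds and support recovery for connected networks of effective dimension $o(n)$, under irrepresentability and with tuning that depends on $\delta$. On a square lattice, they obtain consistency when $\delta>3/8$ and $\log p=o(n^{\min(1,8\delta-3)/3})$. We know of no sharper guarantee for this model.

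In this paper, we replace their bound by the optimal one. Under their assumptions, our rate is at most of the order of $\sqrt{\log p/n}$ plus the *square* of theirs. On a lattice it is the i.i.d. rate for all $\delta\ge-1/4$, and $\log p=o(n)$ suffices for consistency for all $\delta\ge-1$. Both thresholds are sharp. On a general network, neither the effective dimension nor the algebraic connectivity enters the rate.

Section 2 describes the model, the estimator and related work. Section 3 states the upper and lower bounds and works out special cases. Section 4 discusses what remains open. Proofs are in the appendices.

## 2. Gaussian graphical model with network cohesion

### 2.1 Preliminaries

For a matrix $W$, the norms $\|W\|$, $\|W\|_F$, $\|W\|_\infty$ and $\|W\|_{\infty,\infty}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. Its support is $S(W)$. Rows are treated as column vectors, and $Z$ is a standard normal variable. As in Li et al. (2020), the *network* links observations and the *graph* links variables.

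The network is simple and undirected, with at least one edge. It need not be connected. Let $A$ be its adjacency matrix, $D$ its degree matrix, $d_{(1)}\ge\dots\ge d_{(n)}$ its ordered degrees and $\bar d$ their average. Put $L=D-A$. Let $\tau_1\ge\dots\ge\tau_n=0$ be the eigenvalues of $L/\bar d$, and fix an orthogonal matrix $U$ of corresponding eigenvectors.

Throughout, $n\ge3$, $p\ge\max(500,\log n)$ and $\log p\le n$. For large $n$ this includes the regime $p\ge n^{c_0}$, $\log p=o(n)$ of Li et al. (2020).

### 2.2 The model

The rows of $X\in\mathbb R^{n\times p}$ are independent, with
$$X_{i\cdot}\sim N(M_{i\cdot},\Sigma),\qquad \Theta=\Sigma^{-1}.$$
Put $Y=U^TX$ and $B=U^TM$. The rows of $Y$ are again independent, with $Y_{i\cdot}\sim N(B_{i\cdot},\Sigma)$.

Write $\gamma=n^{-2(1+\delta)/3}$. The class $\mathcal M(\delta,b)$ of cohesive means consists of the matrices $M$ with
$$\tau_i^2B_{ij}^2\le\gamma\,\|M_{\cdot j}\|_2^2/n\quad\text{and}\quad\|M_{\cdot j}\|_2^2\le b^2n\qquad\text{for all }i,j.\tag{1}$$
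This is Assumption 1 of Li et al. (2020), except that $\delta$ may be any real number.

For $\kappa\ge2$ and an integer $2\le\psi\le p$, let $\mathcal G(\psi,\kappa)$ be the set of positive definite $\Theta$ with at most $\psi$ nonzero entries per row, $\|\Theta\|_{\infty,\infty}\le\kappa$ and $\|\Sigma\|\le\kappa$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $b$ and $\kappa$.

**Remark 1.** Li et al. (2020) treat $\kappa_\Sigma=\|\Sigma\|_{\infty,\infty}$ and $\kappa_\Gamma=\|(\Gamma_{SS})^{-1}\|_{\infty,\infty}$ as bounded, where $\Gamma=\Sigma\otimes\Sigma$ and $S=S(\Theta)$. This implies our conditions. Clearly $\|\Sigma\|\le\kappa_\Sigma$. The matrix $W=\Theta e_je_j^T+e_je_j^T\Theta$ is supported on $S$, so $W_S=(\Gamma_{SS})^{-1}(\Sigma W\Sigma)_S$. Since $\Sigma W\Sigma=e_je_j^T\Sigma+\Sigma e_je_j^T$, taking entrywise $\ell_1$ norms gives $\|\Theta_{j\cdot}\|_1\le\kappa_\Gamma\kappa_\Sigma$.

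### 2.3 Fitting the model

We estimate $\Sigma$ without estimating $M$. The building block is an estimator of $\sigma^2\in[0,1]$ from independent $y_i\sim N(\beta_i,\sigma^2)$, $i\le n$, with unknown means. Let $c_K=\mathbb EZ^{2K}=(2K-1)!!$, and define the rescaled Hermite polynomial
$$h_K(x,v)=\frac1{c_K}\sum_{t=0}^K\binom{2K}{2t}c_t(-v)^tx^{2K-2t}.\tag{2}$$
The coefficient of $u^{2K}/(2K)!$ in $\exp(ux-vu^2/2)$ is $c_Kh_K(x,v)$. Hence, for $0\le v\le\sigma^2$,
$$\mathbb Eh_K(y_i,v)=c_K^{-1}\,\mathbb E\big(\beta_i+\sqrt{\sigma^2-v}\,Z\big)^{2K}\ge(\sigma^2-v)^K.\tag{3}$$
Thus every $v$ and $K$ yield an upper confidence bound for $\sigma^2$, whatever the means are. We take the smallest of these bounds.

Let $J$ be the smallest odd integer with $J\ge56\log p$. For $m\in\{1,2,4,\dots\}$ with $Jm\le n$, split $\{1,\dots,Jm\}$ into $J$ consecutive blocks of size $m$. Let $T_{m,K}(v)$ be the median of the $J$ block averages of $h_K(y_i,v)$. Define
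$$\hat\sigma^2(y)=1\wedge\min_{m,K,v}\Big\{v+\big[T_{m,K}(v)\big]_+^{1/K}+800\,m^{-1/(2K)}\Big\},\tag{4}$$
where $K$ runs over the integers in $[1,\log n]$ and $v$ over $\{0,1/n,\dots,1\}$. An empty minimum is $+\infty$.

**Algorithm 1.** *Input:* $X$, $A$, the bound $\kappa$ and a threshold $\lambda$.

1. *Covariance estimation.* For all $j,l$, set
$$\hat\Sigma_{jl}=\kappa\,\hat\sigma^2\Big(\frac{Y_{\cdot j}+Y_{\cdot l}}{2\sqrt\kappa}\Big)-\kappa\,\hat\sigma^2\Big(\frac{Y_{\cdot j}-Y_{\cdot l}}{2\sqrt\kappa}\Big).$$
2. *Precision estimation.* Let the $j$th column of $\tilde W$ minimize $\|\hat\Sigma w-e_j\|_\infty$ over $\|w\|_1\le\kappa$. Put $\tilde\Theta=(\tilde W+\tilde W^T)/2$, and return $\hat\Theta_{jl}=\tilde\Theta_{jl}\mathbf 1\{|\tilde\Theta_{jl}|>\lambda\}$.

The algorithm needs one eigendecomposition, polynomially many medians and $p$ linear programs.

### 2.4 Model selection

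Only $\lambda$ has to be chosen. Given the sparsity bound $\psi$, let $\hat\lambda$ be the smallest nonnegative threshold that leaves at most $\psi$ nonzero entries in each row. If the aim is to recover a graph whose nonzero entries are at least $\theta_{\min}$ in absolute value, take $\lambda=\theta_{\min}/2$. Neither choice involves $\delta$ or $b$.

### 2.5 Related work

In nonparametric regression, Wang et al. (2008) showed that residuals from an optimal fit of the mean can give suboptimal variance estimates. Difference-based methods avoid the fit. Madrid Padilla (2022) uses them for a scalar variance on a general network under a total variation bound. Liu et al. (2026) use them for high-dimensional long-run covariances of time series. These statistics are quadratic, like the case $K=1$ of (4). Wang et al. (2025) study a different network model, in which the graph changes from node to node.

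The closest work on higher-order statistics is Kotekal (2024). It uses cumulants to obtain the optimal rate $\log\log n/\log n$ for a scalar variance when all means are bounded by one constant. Here the bounds on the means differ across coordinates, have any size and are not used by the estimator. That rate reappears at the boundary $\delta=-1$.

Several of our tools are borrowed. Hermite deconvolution with an unknown variance appears in Lindsay (1989) and Wu and Yang (2020). Our first lower bound uses moment matching, as in Wang et al. (2008), in the Gauss quadrature form of Wu and Yang. Algorithm 1 uses the median of means (Nemirovsky and Yudin, 1983), polarization (Gnanadesikan and Kettenring, 1972) and a variant of CLIME (Cai et al., 2011). Appendix B uses Maurey's sampling argument (Pisier, 1981) and minimum distance selection (Yatracos, 1985). Other comparisons between Laplacian eigenvalues and degrees are given by Charles et al. (2011).

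## 3. Theoretical properties

### 3.1 Cohesion and the degree sequence

Define $\omega_k=\gamma(\bar d/d_{(k)})^2$, with $\omega_k=\infty$ if $d_{(k)}=0$. These numbers describe the class (1) from both sides.

**Proposition 1.** *For every network and every $k\le n$,*
$$\tau_k\le 2d_{(k)}/\bar d,\qquad \tau_{\lceil k/3\rceil}\ge d_{(k)}/(2\bar d).$$
*Consequently:*

1. *If $M\in\mathcal M(\delta,b)$, then $B_{ij}^2\le4b^2\omega_k$ for all $i\le\lceil k/3\rceil$ and all $j$.*
2. *Suppose that for all $j$ we have $B_{nj}^2=b^2n/2$, $\sum_{i<n}B_{ij}^2\le b^2n/2$, and $B_{ij}^2\le b^2\omega_i/8$ for $i<n$. Then $M\in\mathcal M(\delta,b)$.*

The optimal rate will be
$$\nu_*=1\wedge\inf_{1\le k\le n,\ K\ge1}\Big\{\Big(\frac{\log p}{k}\Big)^{1/(2K)}+\frac{\omega_k}{K}\Big\},\tag{5}$$
where $k$ and $K$ are integers.

### 3.2 Covariance estimation error bound

The first step of the algorithm satisfies an oracle inequality with no assumption on the mean.

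**Theorem 1.** *Let $M$ be arbitrary and $\max_j\Sigma_{jj}\le\kappa$. With probability at least $1-p^{-2}$,*
$$\|\hat\Sigma-\Sigma\|_\infty\le\kappa\wedge C\inf_{k,K}\Big\{\kappa\Big(\frac{\log p}k\Big)^{1/(2K)}+\frac1K\max_{i\le k,\,j\le p}B_{ij}^2\Big\},$$
*where $C$ is an absolute constant.*

### 3.3 Inverse covariance estimation error bounds

The next two theorems are the main result.

**Theorem 2 (Upper bound).** *There is $C_1=C_1(b,\kappa)$ with the following property. Take any network, $\delta\in\mathbb R$, $M\in\mathcal M(\delta,b)$ and $\Theta\in\mathcal G(\psi,\kappa)$, and let $s=|S(\Theta)|$. With probability at least $1-p^{-2}$, the following hold.*

1. *Error bounds: for $\lambda=C_1\nu_*$,*
$$\|\hat\Theta-\Theta\|_\infty\le2C_1\nu_*,\qquad\|\hat\Theta-\Theta\|_F\le2C_1\nu_*\sqrt s,\qquad\|\hat\Theta-\Theta\|\le2C_1\nu_*\min(\sqrt s,\psi).$$
2. *Support recovery: for the same $\lambda$, $S(\hat\Theta)\subset S(\Theta)$. Equality holds if all nonzero $|\Theta_{jl}|$ are at least $\theta_{\min}>2C_1\nu_*$.*
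3. *Adaptation: for $\lambda=\hat\lambda$, the error bounds hold with $(2p\psi,2\psi)$ in place of $(s,\psi)$. The exact recovery statement also holds for $\lambda=\theta_{\min}/2$.*

**Theorem 3 (Lower bound).** *There is $c=c(b)>0$ with the following property. For every network, every $\delta\in\mathbb R$ and every estimator $\hat\Theta$, there are $M\in\mathcal M(\delta,b)$ and $\Theta\in\mathcal G(2,2)$, with all nonzero entries of $\Theta$ at least $c\nu_*$, such that with probability at least $1/2$,*
$$\|\hat\Theta-\Theta\|\ge\|\hat\Theta-\Theta\|_\infty\ge c\nu_*\qquad\text{and}\qquad\|\hat\Theta-\Theta\|_F\ge c\nu_*\sqrt p.$$
*Likewise, every estimator of $S(\Theta)$ fails with probability at least $1/2$ at some such pair.*

Thus $\nu_*$ is the order of the minimax entrywise error and of the weakest recoverable edge, for every $\psi$. For bounded $\psi$, all the bounds in Theorem 2 are optimal up to constants.

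We first compare with Theorem 2 of Li et al. (2020). Their effective dimension $m_A$ is the least $m$ with $\tau_{n-m}\ge m^{-1/2}$, and they assume $m_A=o(n)$. Their rate $\nu$ is a constant times a maximum of four terms, two of which are $\sqrt{\log p/n}$ and $\sqrt{m_A\gamma\log p}$.

**Corollary 1.** *If $m_A\le n/2$, then*
$$\nu_*\le\sqrt{\frac{2\log p}n}+4m_A\gamma\ \lesssim\ \sqrt{\frac{\log p}n}+\frac{\nu^2}{\log p}.$$

Next, consider networks with comparable degrees. The implied constants below may also depend on $c'$, $C'$ and $\delta$.

**Corollary 2.** *If at least $c'n$ nodes have degree at least $c'\bar d$, then $\nu_*\lesssim\sqrt{\log p/n}+\gamma$. If $d_{(1)}\le C'\bar d$, $\delta$ is fixed and $\Lambda=\log(n/\log p)\to\infty$, then*
$$\nu_*\asymp\begin{cases}\sqrt{\log p/n}+n^{-2(1+\delta)/3},&\delta>-1,\\ (\log\Lambda)/\Lambda,&\delta=-1,\\ 1,&\delta<-1.\end{cases}$$

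The first statement covers all connected networks of bounded average degree. The second covers lattices and all regular networks. On these, for $p$ polynomial in $n$, the i.i.d. rate is attainable if and only if $\delta\ge-1/4$.

Finally, consider the least favorable networks. For fixed $0\le\delta<11/4$, the *lollipop* is a clique on $n_0=\lceil n^{(16+4\delta)/27}\rceil$ nodes, joined to one end of a path through the remaining nodes.

**Corollary 3.** *If $\delta\ge0$ and no node is isolated, then*
$$\nu_*\lesssim\sqrt{\log p/n}+(\log p)^{4/9}\,n^{-(8+2\delta)/27}.$$
*On the lollipop, $\nu_*\gtrsim n^{-(8+2\delta)/27}$.*

For polynomial $p$, cohesion alone therefore gives entrywise consistency on every connected network.

### 3.4 Graphs of growing degree

When $\psi$ grows, Theorem 2 bounds the Frobenius error by a multiple of $\sqrt{p\psi}\,\nu_*$. This can be improved, because the bias due to the means has a low-rank approximation that can be learned from few rows of $Y$. Define
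$$\eta=\max_{r\in\{1,\dots,\psi\}}\ \min_{1\le k\le n}\Big\{\sqrt{\frac r{\psi k}}+\frac{\omega_k}{\sqrt r}\Big\}.\tag{6}$$

**Theorem 4.** *Take any network and any $\delta$, and suppose $\psi\eta\sqrt{\log p}\le1$.*

1. *There is an estimator $\check\Theta$ such that, for all $M\in\mathcal M(\delta,b)$ and $\Theta\in\mathcal G(\psi,\kappa)$, with probability at least $1-p^{-1}$,*
$$\|\check\Theta-\Theta\|_F\le C\sqrt{p\psi}\,\eta\,\sqrt{\log p}\,\log\psi.$$
2. *Every estimator has Frobenius error at least $c\sqrt{p\psi}\,\eta/\log(np)$ with probability at least $1/2$ at some such pair.*

If $d_{(1)}\le C'\bar d$, then taking $r=\psi$ and $r=1$ gives $\eta\gtrsim n^{-1/2}+\gamma$. Algorithm 1 is then optimal up to logarithms for growing $\psi$ as well. Unequal degrees change the answer.

**Corollary 4.** *On the lollipop, $\eta\lesssim n^{-1/2}+\psi^{-1/4}\nu_*$.*

For $p=n$ and $\psi$ a small power of $n$, the minimax Frobenius error on this network is smaller than $\sqrt{p\psi}\,\nu_*$ by a power of $n$.

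## 4. Discussion

The cost of an unknown cohesive mean is determined by the degree sequence through (5) and (6). On many networks it does not affect the rate at all, even under much weaker cohesion than was previously assumed.

The results are theoretical. The constants in (4) are conservative and would need calibration in practice, and we have not optimized the dependence on $\kappa$. The estimator in Theorem 4 uses $\delta$, $b$ and an exhaustive search, and we do not know whether its rate is attainable in polynomial time. The optimal spectral norm rate for growing $\psi$ on a general network also remains open.

## Appendix A. Proofs

We use $(K/e)^K\le c_K\le K^K$ and three classical facts about the monic Hermite polynomials $\mathrm{He}_t$, which satisfy $\mathbb E\,\mathrm{He}_t(Z)\mathrm{He}_u(Z)=t!\,\mathbf 1\{t=u\}$ (Szegő, 1975).

- **(H1)** The zeros of $\mathrm{He}_K$ are real, symmetric about zero and at most $2\sqrt{K-1}$ in absolute value.
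- **(H2)** Gauss quadrature gives a random variable $\xi_K$ supported on these zeros. For every polynomial $f$, $\mathbb Ef(Z)-\mathbb Ef(\xi_K)=\frac{K!}{(2K)!}f^{(2K)}(x_0)$ for some real $x_0$.
- **(H3)** For $|\rho|<1$, the density of $N(\rho x,1-\rho^2)$ with respect to $N(0,1)$ is $y\mapsto\sum_t\rho^t\mathrm{He}_t(x)\mathrm{He}_t(y)/t!$ (Mehler's formula).

**Proof of Proposition 1.** Since $D\pm A\succeq0$, we have $0\preceq L\preceq2D$. This gives the upper bound on $\tau_k$.

For the lower bound, assume $d_{(k)}>0$. Let $L_0$ and $D_0$ be the principal submatrices on the $k$ nodes of highest degree. The matrix $D_0^{-1/2}L_0D_0^{-1/2}$ has trace $k$ and eigenvalues in $[0,2]$. If $u$ of them are at least $1/2$, then $k\le2u+(k-u)/2$, so $u\ge k/3$. Hence $x^TLx\ge x^TDx/2\ge d_{(k)}\|x\|_2^2/2$ on a subspace of dimension $\lceil k/3\rceil$, and the Courant–Fischer theorem applies.

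Claim 1 follows from $\tau_i^2B_{ij}^2\le b^2\gamma$. In claim 2, we have $b^2n/2\le\|M_{\cdot j}\|_2^2\le b^2n$ and $\tau_i^2B_{ij}^2\le b^2\gamma/2$ for all $i$, which gives (1). ∎

**Lemma 1.** *Let $y_i\sim N(\beta_i,\sigma^2)$ be independent, with $0\le\sigma^2\le1$. There is an absolute constant $C$ such that, with probability at least $1-2p^{-5}$,*
$$0\le\hat\sigma^2(y)-\sigma^2\le1\wedge C\inf_{k,K}\Big\{(\log p/k)^{1/(2K)}+\max_{i\le k}\beta_i^2/K\Big\}.$$

**Proof.** *One block.* Fix $m$, $K$ and a block. Call an index $i$ in the block *small* if $|\beta_i|\le5\sqrt K$, and *large* otherwise. Put
$$\Delta_1=\sup_{v\in[0,1]}\Big|\frac1m\sum_{i\text{ small}}\big\{h_K(y_i,v)-\mathbb Eh_K(y_i,v)\big\}\Big|.$$
For small $i$, $(\mathbb Ey_i^{4K})^{1/(4K)}\le5\sqrt K+\sqrt{2K}\le7\sqrt K$. Treating each monomial in (2) separately and using independence,
$$\mathbb E\Delta_1\le\frac1{c_K\sqrt m}\sum_{t}\binom{2K}{2t}K^t(7\sqrt K)^{2K-2t}\le\frac{(8\sqrt K)^{2K}}{c_K\sqrt m}\le\frac{(64e)^K}{\sqrt m}.$$

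For large indices we need only a lower bound. By (H1), $c_Kh_K(x,v)=\prod_{t=1}^K(x^2-vz_t^2)$ with $z_t^2\le8K$. Let $Q=(8K)^K/c_K$, so that $8\le Q\le(8e)^K$. Set $w_i=Q$ if $y_i^2\ge16K$, and $w_i=-Q$ otherwise. The product formula gives $h_K(y_i,v)\ge w_i$ for all $v\in[0,1]$. For large $i$, $\mathbb P(w_i=Q)\ge\mathbb P(Z\ge-1)\ge3/4$, so $\mathbb Ew_i\ge1$. Moreover, $\Delta_2=|m^{-1}\sum_{i\text{ large}}(w_i-\mathbb Ew_i)|$ has mean at most $(8e)^K/\sqrt m$.

Call the block *good* if $\Delta_1+\Delta_2\le800^K/\sqrt m$. Since $4\cdot72e<800$, Markov's inequality shows that this has probability at least $3/4$. By Hoeffding's inequality, a majority of the $J$ blocks are good, except with probability $e^{-J/8}\le p^{-7}$. There are at most $2(\log n)^2\le2p^2$ pairs $(m,K)$. We work on the event that each pair has a good majority.

*Lower bound.* Let $v\le\sigma^2$. By (3) and $\mathbb Ew_i\ge1\ge(\sigma^2-v)^K$, the average of $h_K(y_i,v)$ over a good block is at least $(\sigma^2-v)^K-800^K/\sqrt m$. The median obeys the same bound. Taking $K$th roots,
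$$\sigma^2\le v+[T_{m,K}(v)]_+^{1/K}+800\,m^{-1/(2K)}.$$
This is trivial for $v>\sigma^2$. Hence $\sigma^2\le\hat\sigma^2\le1$.

*Upper bound.* Fix $k$ and $K$, and put $a=\max_{i\le k}\beta_i^2$. If $k<J$, $K>\log n$ or $a>K$, then the expression in braces in the lemma is bounded below by an absolute constant, and there is nothing to prove.

Otherwise, take the largest admissible $m$ with $Jm\le k$, so that $m\ge k/(2J)$. Take a grid point $v$ with $0\le\sigma^2-v\le1/n$. Every index $i\le Jm$ is small. By (3) and Minkowski's inequality,
$$\mathbb Eh_K(y_i,v)\le\big(\sqrt{ea/K}+n^{-1/2}\big)^{2K}\le(2ea/K+2/n)^K.$$
The good majority gives $T_{m,K}(v)\le(2ea/K+2/n)^K+800^K/\sqrt m$. Therefore
$$\hat\sigma^2-\sigma^2\le2ea/K+2/n+1600\,(2J/k)^{1/(2K)}.$$
The claim follows because $J\le57\log p$ and $1/n\le(\log p/k)^{1/(2K)}$. ∎

**Proof of Theorem 1.** Each vector $(Y_{\cdot j}\pm Y_{\cdot l})/(2\sqrt\kappa)$ has independent normal entries, with variance $\sigma_\pm^2=(\Sigma_{jj}+\Sigma_{ll}\pm2\Sigma_{jl})/(4\kappa)\le1$. The squared mean of its $i$th entry is at most $\max_{j'}B_{ij'}^2/\kappa$. Also $\Sigma_{jl}=\kappa(\sigma_+^2-\sigma_-^2)$. Apply Lemma 1 to these $2p^2$ vectors. The total failure probability is at most $4p^{-3}\le p^{-2}$. ∎

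**Proof of Theorem 2.** Apply Theorem 1 with $\lceil k/3\rceil$ in place of $k$, together with claim 1 of Proposition 1. This gives $\varepsilon:=\|\hat\Sigma-\Sigma\|_\infty\le C\nu_*$.

The columns of $\Theta$ are feasible in step 2, so $\|\hat\Sigma\tilde W-I\|_\infty\le\|(\hat\Sigma-\Sigma)\Theta\|_\infty\le\kappa\varepsilon$. Hence $\|\Sigma\tilde W-I\|_\infty\le2\kappa\varepsilon$, and
$$\|\tilde\Theta-\Theta\|_\infty\le\|\tilde W-\Theta\|_\infty=\|\Theta(\Sigma\tilde W-I)\|_\infty\le2\kappa^2\varepsilon\le C_1\nu_*.$$
Thresholding moves each entry by at most $\lambda$. Any $\lambda\ge C_1\nu_*$ removes all entries outside $S(\Theta)$, and keeps those with $|\Theta_{jl}|>\lambda+C_1\nu_*$. The spectral norm of a symmetric matrix is at most both its Frobenius norm and its largest absolute row sum. This proves parts 1 and 2, and the claim for $\theta_{\min}/2$.

Finally, the threshold $C_1\nu_*$ leaves at most $\psi$ nonzero entries per row, so $\hat\lambda\le C_1\nu_*$. With $\hat\lambda$, the error matrix thus has at most $2\psi$ nonzero entries per row, each at most $2C_1\nu_*$ in absolute value. ∎

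For the lower bounds, we use Fano's inequality in the following form. Let $\zeta$ be a random parameter, and let $Y$ have law $P_\zeta$ given $\zeta$. Suppose $\mathrm{KL}(P_\zeta\|P_0)\le I_0$ for all $\zeta$. Suppose also that an event $\mathcal E$, depending on $(\zeta,Y)$, has probability at most $e^{-u}$ when $Y\sim P_0$ is drawn independently of $\zeta$. Data processing applied to the indicator of $\mathcal E$ gives
$$\mathbb P(\mathcal E)\le(I_0+\log2)/u.\tag{7}$$
In both lower bounds we set $B_{n\cdot}=b\sqrt{n/2}\,\mathbf 1$. Under $P_0$, the rows of $Y$ are independent, with law $N(0,I)$ for $i<n$ and $N(B_{n\cdot},I)$ for $i=n$.

**Lemma 2.** *We have $\mathbb Ee^{\xi_K^2/3}\le\sqrt3$. For $0<\epsilon\le1/2$ and $Z$ independent of $\xi_K$, the law $F_K$ of $\sqrt\epsilon\,\xi_K+\sqrt{1-\epsilon}\,Z$ satisfies $\mathrm{KL}(F_K\|N(0,1))\le2(2\epsilon)^{2K}$.*

**Proof.** By (H2), each even moment of $\xi_K$ is at most that of $Z$, which gives the first claim. Also $\mathbb E\,\mathrm{He}_t(\xi_K)=0$ for $1\le t<2K$. By (H3), used first with $\rho=\sqrt\epsilon$ and then with $\rho=1/2$ and $x=y$,
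$$\mathrm{KL}\le\chi^2=\sum_{t\ge2K}\frac{\epsilon^t\{\mathbb E\,\mathrm{He}_t(\xi_K)\}^2}{t!}\le(2\epsilon)^{2K}\,\mathbb E\sum_{t\ge0}\frac{\mathrm{He}_t(\xi_K)^2}{2^t\,t!}=(2\epsilon)^{2K}\frac2{\sqrt3}\,\mathbb Ee^{\xi_K^2/3}.\qquad∎$$

**Proof of Theorem 3.** *Construction.* Let $\alpha=\min(1,b^2)/32$, $\epsilon=\alpha\nu_*$ and $q=\lfloor p/2\rfloor$. For a uniform random permutation $\pi$ of $\{1,\dots,q\}$, put
$$w_j=\frac{e_j+e_{q+\pi(j)}}{\sqrt2},\qquad\Sigma=I-\epsilon\sum_{j\le q}w_jw_j^T,\qquad\Theta=I+\frac\epsilon{1-\epsilon}\sum_{j\le q}w_jw_j^T.$$
Then $\Theta\in\mathcal G(2,2)$, and its nonzero entries are at least $\epsilon/2$.

For $i<n$, let $K_i=\lfloor2\omega_i/\nu_*\rfloor+1$ and $B_{i\cdot}=\sqrt\epsilon\sum_j\xi_{ij}w_j$, where the $\xi_{ij}$ are independent and distributed as $\xi_{K_i}$. If $\omega_i=\infty$, take them to be standard normal.

*Cohesion.* By (H1), $B_{il}^2\le2\epsilon(K_i-1)\le4\alpha\omega_i\le b^2\omega_i/8$. By Lemma 2 and Markov's inequality,
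$$\mathbb P\Big(\max_l\sum_{i<n}B_{il}^2>b^2n/2\Big)\le q\,3^{n/2}e^{-b^2n/(3\epsilon)}\le e^{-9n},$$
where we used $q\le e^n$. By Proposition 1, $M\in\mathcal M(\delta,b)$ with probability at least $1-e^{-9n}$.

*Divergence.* If $K_i$ is finite, then $\omega_i/K_i<\nu_*/2$. So (5) forces $(\log p/i)^{1/(2K_i)}\ge\nu_*/2$. Consequently, for each $K$,
$$\#\{i<n:K_i=K\}\le(2/\nu_*)^{2K}\log p.$$
Given $\pi$, the coordinates of row $i$ along $w_1,\dots,w_q$ are independent with law $F_{K_i}$. The orthogonal coordinates are independent standard normals. Rows with $\omega_i=\infty$ contribute no divergence, and row $n$ contributes as a row with $K=1$. By Lemma 2,
$$\mathrm{KL}(P_\pi\|P_0)\le q\Big\{8\epsilon^2+2\log p\sum_{K\ge1}(4\alpha)^{2K}\Big\}\le51\alpha^2q\log p.$$

*Conclusion.* Let $\hat\pi(j)$ maximize $\hat\Theta_{j,q+l}$ over $l\le q$. Let $\mathcal E$ be the event that $\hat\pi(j)=\pi(j)$ for at least $q/2$ indices. A uniform permutation takes $a$ prescribed values with probability at most $(q-a)!/q!\le(q!)^{-a/q}\le(e/q)^a$. Under independence, $\mathcal E$ therefore has probability at most $(4e/q)^{q/2}\le p^{-q/4}$, since $p\ge500$. By (7), $\mathbb P(\mathcal E)\le1/4$.

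It follows that, for some fixed $\pi$ and some fixed $M\in\mathcal M(\delta,b)$, the event $\mathcal E$ fails with probability at least $1/2$. Whenever $\hat\pi(j)\ne\pi(j)$, row $j$ of $\hat\Theta-\Theta$ has an entry of absolute value at least $\epsilon/4$. This gives the norm bounds. For a support estimator, apply the same argument to its indicator matrix: correct recovery implies $\mathcal E$. ∎

**Proof of Corollary 1.** For $k=n-m_A$, Proposition 1 gives $d_{(k)}/\bar d\ge\tau_k/2\ge1/(2\sqrt{m_A})$. Use this $k$ and $K=1$ in (5). ∎

**Proof of Corollary 2.** For the first statement, take $k=\lceil c'n\rceil$ and $K=1$. If $d_{(1)}\le C'\bar d$, then at least $n/(2C')$ degrees are at least $\bar d/2$, and $\omega_k\ge\gamma/C'^2$ for all $k$. Hence
$$\nu_*\asymp1\wedge\inf_K\{e^{-\Lambda/(2K)}+\gamma/K\}.$$

If $\delta>-1$, then $K=1$ gives the upper bound. The first term is always at least $\sqrt{\log p/n}$, and it is at least $\gamma$ when $K\ge3/\{4(1+\delta)\}$. For smaller $K$, the second term is of order $\gamma$.

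If $\delta=-1$, then $\gamma=1$, and $K=\lfloor\Lambda/(2\log\Lambda)\rfloor$ gives the upper bound. Conversely, either $1/K\ge(\log\Lambda)/\Lambda$, or the first term is at least $\Lambda^{-1/2}$.

If $\delta<-1$, then either $\gamma/K\ge1$, or the first term is at least $n^{-1/(2\gamma)}$, which tends to 1. ∎

**Proof of Corollaries 3 and 4.** Nodes of degree below $\bar d/4$ touch at most half of the $n\bar d/2$ edges. The other nodes span the remaining edges, so there are at least $\sqrt{n\bar d/2}$ of them. In (5), take $K=1$, and take $k$ to be either their number or $n$. This gives
$$\nu_*\le\sqrt{\log p/n}+16\gamma+\min\big\{\gamma\bar d^2,\ \sqrt{\log p}\,(n\bar d/2)^{-1/4}\big\}.$$
The upper bound follows from $\min(x,y)\le x^{1/9}y^{8/9}$ and $\gamma\le n^{-1/2}$.

On the lollipop, $\bar d\asymp n_0^2/n$. Thus $\omega_k\asymp n_0^{-5/2}$ for $k\le n_0$, and $\omega_k\asymp n_0^{-1/2}$ for $k>n_0$. If $k\le n_0$ or $K\ge2$, the first term in (5) is at least $n_0^{-1/2}$, because $n_0\ge\sqrt n$. Otherwise the second term is of that order. So $\nu_*\gtrsim n_0^{-1/2}$.

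In (6), choose $k=n_0$ when $r\le\sqrt\psi$, and $k=n$ otherwise. This gives $\eta\lesssim n^{-1/2}+\psi^{-1/4}n_0^{-1/2}$. ∎

## Appendix B. Frobenius error for graphs of growing degree

**Proof of Theorem 4, part 1.** We estimate the bias of a sample covariance matrix as a sum of increments, each of which is approximately of low rank.

*Decomposition.* Let $T=\lfloor\log_2\psi\rfloor$ and $r_t=2^t$ for $0\le t\le T$. By (6) and Proposition 1, there are integers $k_t\le n$, not depending on $M$, such that
$$k_t\ge\frac{r_t}{3\psi\eta^2},\qquad B_{ij}^2\le a_t:=4b^2\eta\sqrt{r_t}\quad\text{for }i\le k_t.$$
Put $E=Y-B$, and write
$$S_t:=\frac1{k_t}\sum_{i\le k_t}Y_{i\cdot}Y_{i\cdot}^T=\Sigma+G_t+R_t+N_t.$$
Here $G_t=k_t^{-1}\sum_{i\le k_t}B_{i\cdot}B_{i\cdot}^T$, $N_t=k_t^{-1}\sum_{i\le k_t}E_{i\cdot}E_{i\cdot}^T-\Sigma$, and $R_t$ collects the cross terms.

The entries of $R_t$ are centered normal, with variance at most $4\kappa a_t/k_t\le C\psi\eta^3\le C\eta^2$. Also $k_T\ge1/(6\eta^2)\ge(\log p)/6$. Gaussian tail bounds and Bernstein's inequality give, with probability at least $1-p^{-2}$,
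$$\|G_0\|_\infty+\|N_T\|_\infty+\max_t\|R_t\|_\infty\le C\eta\sqrt{\log p}.\tag{8}$$

Let $\rho=\sqrt{p\psi}\,\eta$. Let $\mathcal W$ be the set of symmetric matrices with at most $2\psi$ nonzero entries per row, $\|W\|\le2\kappa$ and $\|W\|_F\le\rho$. The seminorm $\Phi(\Delta)=\max_{W\in\mathcal W}|\mathrm{tr}(W\Delta)|$ satisfies
$$\Phi(\Delta)\le\sqrt2\,\rho^2\,\|\Delta\|_\infty/\eta.\tag{9}$$

*Approximating the increments.* For $t<T$, let $\mathcal F_t$ be the set of averages of $r_t$ matrices of the form $2a_{t+1}xy^T$ with $x,y\in\{\pm1\}^p$. Then $|\mathcal F_t|\le4^{pr_t}$.

Both $G_t$ and $G_{t+1}$ lie in the convex hull of the matrices $a_{t+1}xy^T$, and this hull is symmetric about zero. So $G_{t+1}-G_t$ is the mean of a random matrix $2a_{t+1}xy^T$. Average $r_t$ independent copies and apply Hoeffding's inequality to each entry. This shows that some deterministic $F_t\in\mathcal F_t$ satisfies
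$$\|G_{t+1}-G_t-F_t\|_\infty\le2a_{t+1}\sqrt{2\log(4p^2)/r_t}\le C\eta\sqrt{\log p}.\tag{10}$$

*Estimating the increments.* For each pair $F,F'\in\mathcal F_t$, fix a matrix in $\mathcal W$ attaining $\Phi(F-F')$. Define $\Phi_t$ like $\Phi$, but with the maximum restricted to these at most $16^{pr_t}$ matrices. Let $\hat F_t$ minimize $\Phi_t(S_{t+1}-S_t-F)$ over $F\in\mathcal F_t$.

For fixed $W\in\mathcal W$, Bernstein's inequality for weighted chi-square variables gives
$$|\mathrm{tr}(WN_u)|\le C\big(\rho\sqrt{x/k_u}+x/k_u\big)$$
with probability at least $1-2e^{-x}$. Take $x=4pr_t$ and $u\in\{t,t+1\}$, so that $x/k_u\le12\rho^2$. By a union bound, $\Phi_t(N_{t+1}-N_t)\le C\rho^2$ for all $t<T$, except with probability $8e^{-p}$. Together with (8)–(10), this yields
$$\Phi(\hat F_t-F_t)=\Phi_t(\hat F_t-F_t)\le2\Phi_t(S_{t+1}-S_t-F_t)\le C\rho^2\sqrt{\log p}.$$
Put $\check\Sigma=S_T-\sum_{t<T}\hat F_t$. Then
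$$\check\Sigma-\Sigma=G_0+R_T+N_T+\sum_{t<T}(G_{t+1}-G_t-F_t)+\sum_{t<T}(F_t-\hat F_t),$$
so $\Phi(\check\Sigma-\Sigma)\le C\rho^2\sqrt{\log p}\,\log\psi$.

*Inversion.* Let $\check\Theta$ minimize $\Phi(\check\Sigma-W^{-1})$ over $W$ in the compact set $\mathcal G(\psi,\kappa)$, and put $\Delta=\check\Theta-\Theta$. If $\|\Delta\|_F\le\rho$, we are done. Otherwise $\rho\Delta/\|\Delta\|_F\in\mathcal W$. Moreover,
$$\mathrm{tr}\{\Delta(\Sigma-\check\Theta^{-1})\}=\mathrm{tr}(\Delta\Sigma\Delta\check\Theta^{-1})\ge\|\Delta\|_F^2/\kappa^2.$$
Hence $\rho\|\Delta\|_F/\kappa^2\le\Phi(\Sigma-\check\Theta^{-1})\le2\Phi(\check\Sigma-\Sigma)$, which is the claimed bound. ∎

**Proof of Theorem 4, part 2.** Let $r$ attain the maximum in (6), and put $k_0=4r/(\psi\eta^2)\ge1$. By (6), $\omega_i\ge\eta\sqrt r/2$ for every $i>k_0$.

*Construction.* Let $g$ be the power of two in $(\psi/4,\psi/2]$. Put $r'=\min(r,g)\ge r/4$, $q=\lfloor p/(2g)\rfloor$ and $N=qgr'$. Then $N\ge pr'/4\ge125$. Let $H$ consist of $r'$ columns of a Hadamard matrix of order $g$, so that $H^TH=gI$.

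For an absolute constant $C$, at least 99% of the matrices in $\{\pm1\}^{g\times r'}$ have spectral norm at most $C\sqrt g$ (Vershynin, 2018, Theorem 4.4.5). Draw $\Omega_1,\dots,\Omega_q$ independently and uniformly from those matrices. Let $V$ be block diagonal with blocks $\begin{pmatrix}H\\ \Omega_j\end{pmatrix}$, padded with zeros to have $p$ rows. For a small constant $\alpha>0$, set
$$\Sigma=I-\epsilon VV^T,\qquad\epsilon=\frac{\alpha\eta}{\sqrt r\,\log(np)}.$$
Each row of $VV^T$ has at most $\psi$ nonzero entries and Euclidean norm at most $\|V\|\sqrt{r'}\le C\sqrt{\psi r}$. Thus $\|\Sigma-I\|_{\infty,\infty}\le C\alpha\psi\eta\le1/2$. The block structure and the Neumann series give $\Theta\in\mathcal G(\psi,2)$.

*Cohesion.* For $i<n$, let $B_{i\cdot}=0$ if $i\le k_0$. Otherwise draw $B_{i\cdot}\sim N(0,\epsilon VV^T)$ independently. These entries have variance at most $\epsilon r$. With probability at least $1-2(np)^{-2}$, all of them satisfy $B_{ij}^2\le6\alpha\eta\sqrt r$. Since $\eta\sqrt r\le\min(1,2\omega_i)$ for $i>k_0$, Proposition 1 then gives $M\in\mathcal M(\delta,b)$ for small $\alpha$.

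*Divergence.* Given $\Omega$, the rows with $k_0<i<n$ are exactly $N(0,I)$. There are at most $2k_0$ other rows. Each contributes at most $\|\Sigma-I\|_F^2$, because the eigenvalues of $\Sigma$ lie in $[1/2,1]$. Therefore
$$\mathrm{KL}(P_\Omega\|P_0)\le Ck_0\epsilon^2p\psi r\le C\alpha^2pr\le C\alpha^2N.$$

*Conclusion.* Given an estimator $\hat\Theta$, let $\hat\Omega$ index the precision matrix in this family that is nearest to it in Frobenius norm. Let $\mathcal E$ be the event that $\hat\Omega$ and $\Omega$ agree in at least $3N/4$ entries. Under independence, Hoeffding's inequality bounds its probability by $0.99^{-q}e^{-N/8}\le e^{-N/10}$. By (7), $\mathbb P(\mathcal E)\le1/4$ for small $\alpha$.

Outside $\mathcal E$, we have $\|\hat\Omega-\Omega\|_F^2\ge N$. The covariance matrices in the family have norm at most 1, and their off-diagonal blocks are $-\epsilon\Omega_jH^T$. Hence
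$$2\|\hat\Theta-\Theta_\Omega\|_F\ge\|\Theta_{\hat\Omega}-\Theta_\Omega\|_F\ge\|\Sigma_{\hat\Omega}-\Sigma_\Omega\|_F\ge\epsilon\sqrt{gN}\ge\frac{c\sqrt{p\psi}\,\eta}{\log(np)}.$$
This inequality and $M\in\mathcal M(\delta,b)$ hold together with probability greater than $1/2$. So the inequality holds with probability at least $1/2$ at some fixed pair $(M,\Theta)$ in the class. ∎
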